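\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rnd}{\mathcal{R}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\Next}{\mathrm{Next}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Discrete-Time Adaptive Control without the Lipschitz Condition Using Smooth Laws of Linear Order
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Stability proofs for gradient laws and high-order tuners in discrete-time adaptive control require nonlinearities of at most linear growth. The known ways around this condition keep a matrix of past regressors. We show that a smooth law whose order is linear in the number of parameters is enough. We consider disturbance-free plants with accessible states, a known input matrix, and linearly parameterized matched uncertainty, with $m$ inputs and $q$ regressors that obey an arbitrary known growth bound. First, we construct a smooth time-invariant supervisor with $m(q+5)+1$ states. Attached to the gradient law or the high-order tuner, it gives global boundedness and asymptotic tracking without excitation, and it stops affecting the input after finitely many steps. A variant gives boundedness under bounded disturbances for growth exponents below $1+\Theta(1/(mq^3))$. Second, for disturbance-free scalar plants with $p$ nonlinearities and a growth bound that is at least a superlinear power, we find the least order of a continuous, possibly time-varying, law that keeps the state bounded for every nonlinearity within the bound. It is $p/2$ up to an additive constant. These are existence results: the laws store data in very large integers and may have very large transients.
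\end{abstract}

\section{INTRODUCTION} \label{sec:introduction}

Discrete-time adaptive control usually proceeds in two steps \cite{Goodwin}. An adaptive law is shown to make the prediction error small relative to the regressor, and a linear growth condition then turns this relative bound into boundedness of the state. Fisher and Annaswamy \cite{Fisher} follow this route for the high-order tuner of \cite{Gaudio}, which descends from \cite{Morse}. They obtain global tracking without excitation for plants with matched, globally Lipschitz nonlinearities. Linear growth remains a standing assumption in recent work on gradient-type laws \cite{Boveiri}, although it excludes even a quadratic term.

Work on faster growth falls into two groups. The first allows disturbances and finds limits that no controller can pass. With one unknown coefficient the critical growth exponent is $4$ \cite{Guo,LiXie}, and it falls when there are more coefficients \cite{XieGuo} or when the exponent itself is unknown \cite{Liu}. The second assumes, as \cite{Fisher} does, that there are no disturbances. Arbitrary growth can then be handled by weighted least squares for one parameter \cite{Kanellakopoulos}, and by orthogonalized projection for several \cite{Goodwin,Zhao}. The latter schemes are discontinuous, and with $q$ regressors they have on the order of $q^2$ states.

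This raises a question about the order of a tuner. For each input, the gradient law has $q$ states and the high-order tuner has $2q$. How high must the order be before the Lipschitz condition can be dropped? For discontinuous laws the question is empty, since any amount of data can be packed into one real number. For continuous laws there are reasons to expect the answer $q^2$. No continuous injection packs a matrix into fewer numbers than it has entries. Rounding the entries does not help directly, because a continuous system cannot make a discrete decision in bounded time for all inputs \cite{Lamport}. Moreover, when memory is counted in bits, fast learning of linear equations does require quadratic memory \cite{Raz,Sharan}.

The main contribution of this paper is to show that the answer is linear in $q$, for every known growth bound. We construct a smooth time-invariant supervisor that removes the Lipschitz condition from the controller of \cite{Fisher} and keeps its other guarantees: global boundedness and asymptotic tracking, with no excitation and no bound on the parameters. With the gradient law in place of the high-order tuner, the whole controller has only five more states per input than the one in \cite{Fisher}, plus one shared state. We also prove a lower bound for all continuous laws that know the nonlinearity only through its growth bound and its measured values. For scalar plants the least order that ensures boundedness is half the number of parameters, up to an additive constant. We know of no earlier continuous law of subquadratic order that handles arbitrary growth with several parameters.

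The idea is that a continuous law needs to make a decision only when the prediction error is large, since otherwise the plant does not grow. A large error has a definite sign. By adding a dither that depends on its own state, the law can make that sign say which way a stored number may safely be rounded. The errors that drive the instability thus also remove the obstacle in \cite{Lamport}.

Several ingredients are borrowed. The algebraic error model is that of \cite{Kudva,Fisher}. Smooth rounding and two-register copying are used in \cite{Branicky} to simulate discrete machines whose inputs are already discrete. The shifted grids in our scalar construction are from \cite{Ostrand}, and Lemma \ref{lem:chain} is a simple form of the argument behind the eluder dimension \cite{Russo}. In spirit, our results are closest to existence theorems for universal controllers such as \cite{Martensson}.

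Section \ref{sec:setting} gives the plant, the notion of order, and two lemmas. Section \ref{sec:supervisor} presents the supervisor. Section \ref{sec:tuner} attaches it to a tuner and states the main result. Section \ref{sec:scalar} determines the minimal order for scalar plants, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{PROBLEM SETTING} \label{sec:setting}

We study the plant of \cite{Fisher},
\begin{equation} \label{eqn:plant}
x_{k+1} = A_px_k + B\Big(\sum_{i=1}^p a_if_i(x_k) + u_k\Big),
\end{equation}
where $x_k\in\R^n$ and $f_i(x_k)\in\R$ are measured, while $A_p\in\R^{n\times n}$ and $a_i\in\R^m$ are unknown. The state should track $x_{m(k+1)} = A_mx_{mk}+Br_k$, and we write $e_k=x_k-x_{mk}$.

\begin{assumption} \label{asn:matching}
$B$ is known and has independent columns, $A_m$ is known and Schur-stable, $A_m=A_p+BK_*$ for some $K_*$, and $r_k$ is bounded.
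\end{assumption}

Set $q=n+p$, $\Theta_*=[K_*,a_1,\dots,a_p]$, and
\begin{equation*}
\phi(x)=[x^\top,-f_1(x),\dots,-f_p(x)]^\top,\qquad \phi_k=\phi(x_k).
\end{equation*}
The Lipschitz condition of \cite{Fisher} is replaced by the following.

\begin{assumption} \label{asn:growth}
A smooth nondecreasing $g:\R\to[1,\infty)$ is known such that $\|\phi(x)\|\le g(\|x\|)$ for all $x$.
\end{assumption}

Every locally bounded $f=[f_1,\dots,f_p]^\top$ has such a bound, so the rate of growth is unrestricted. Throughout, smooth means $C^\infty$.

\subsection{Adaptive Laws and Their Order}

The plant can be written as $x_{k+1}=A_mx_k+B(u_k-\Theta_*\phi_k)$. As in \cite{Kudva,Fisher}, the signal
\begin{equation} \label{eqn:y}
y_k := u_k-(B^\top B)^{-1}B^\top(x_{k+1}-A_mx_k)
\end{equation}
is therefore available after step $k$ and equals $\Theta_*\phi_k$. An \emph{adaptive law of order $N$} is a system
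\begin{equation} \label{eqn:law}
u_k=G(s_k,\phi_k)+r_k,\qquad s_{k+1}=F(s_k,\phi_k,y_k)
\end{equation}
with state $s_k\in\R^N$. It is continuous or smooth if $F$ and $G$ are, and time-varying if they depend on $k$. Its prediction error $\varepsilon_{k+1}=G(s_k,\phi_k)-y_k$ satisfies
\begin{equation} \label{eqn:closed}
\begin{aligned}
x_{k+1}&=A_mx_k+B(r_k+\varepsilon_{k+1}),\\
e_{k+1}&=A_me_k+B\varepsilon_{k+1}.
\end{aligned}
\end{equation}
Certainty equivalence is the case $G=\widehat\Theta_k\phi_k$.

\subsection{Preliminaries}

Fix a smooth nondecreasing $S:\R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The smooth bump $\psi(t)=S(2-4|t|)$ equals $1$ for $|t|\le1/4$ and $0$ for $|t|\ge1/2$. Any function $E$ on $\Z^j$ has the smooth extension $\sum_\nu E(\nu)\prod_i\psi(z_i-\nu_i)$ to $\R^j$, and we identify the two.

With $\{z\}=z-\lfloor z\rfloor$, define the smooth functions
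\begin{align*}
\rho_+(z)&=\lfloor z\rfloor+S(4\{z\}-1/2),\\
\rho_-(z)&=\lfloor z\rfloor+S(4\{z\}-5/2),\\
\rnd(z,\zeta)&=z+S(\zeta)(\rho_+(z)-z)+S(-\zeta)(\rho_-(z)-z).
\end{align*}
Each of $\rho_\pm$ fails to be an integer somewhere, as it must. The first lemma says that a dithered error, if it is large, selects one that does not fail.

\begin{lemma} \label{lem:round}
We always have $\lfloor z\rfloor\le\rnd(z,\zeta)\le\lceil z\rceil$. If $\zeta=-D\sin(2\pi z)-y$ with $D\ge2|y|$, and if $|\zeta|\ge1$, then $\rnd(z,\zeta)$ is an integer.
\end{lemma}

The second lemma limits the number of approximate linear equations that can each carry new information. Define
\begin{equation} \label{eqn:delta}
\delta(R)=\big(6^{q+1}(q+1)!\,R^{2q}\big)^{-1}.
\end{equation}

\begin{lemma} \label{lem:chain}
Let $R\ge1$. There are no vectors $w_j,\xi_j\in\R^q$, $j=1,\dots,q+1$, of norm at most $R$, such that $|w_j^\top\xi_j|\ge1/6$ for all $j$ and $|w_i^\top\xi_j|\le\delta(R)$ for all $i<j$.
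\end{lemma}
\begin{proof}
See Subsection \ref{app:lemmas} in the Appendix for both lemmas.
\end{proof}

\section{A SMOOTH SUPERVISOR OF LINEAR ORDER} \label{sec:supervisor}

The supervisor has one block for each row $\theta^\top$ of $\Theta_*$, and one shared scalar state $\Lambda$ that adds up the squares of large errors. A block uses its own entry $y=\theta^\top\phi$ of \eqref{eqn:y}. Its $q+5$ states are a counter $t$, a pair $(w,c)\in\R^q\times\R$ that holds one equation $w^\top\theta=c$, a precision level $\ell$, a label $\sigma$, and a buffer $\bar\sigma$.

A \emph{record} is a triple $(\ell,\alpha,\alpha_0)\in\Z\times\Z^q\times\Z$. It stands for the slab
\begin{equation} \label{eqn:slab}
\{\theta'\in\R^q:\ |\alpha^\top\theta'-\alpha_0|\le e^{\ell/2}\}.
\end{equation}
Fix a bijection between $\Z$ and the ordered lists of $q$ records, and call the integers labels. For a label $\sigma$, let $\vartheta(\sigma)$ be the point of least norm in the intersection of its $q$ slabs, or $0$ if that set is empty. Let $\Next(\sigma,\ell,\alpha,\alpha_0)$ be the label obtained by dropping the oldest record and appending $(\ell,\alpha,\alpha_0)$.

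The counter moves through $P=q+8$ windows in a cycle. Window $j\in\{0,\dots,P-1\}$ has weight $\psi_j(t)=\sum_{\nu\in\Z}\psi(t-j-\nu P)$, and at most one weight is nonzero at a time. Put
\begin{equation} \label{eqn:K}
T=(q+2)P,\qquad K=m(T+1).
\end{equation}
Let $\Gamma$ be the $(4K+1)$-fold iterate of the map
\begin{equation*}
\lambda\mapsto\lambda'+4m\lambda'^2g(\lambda')^2,\qquad \lambda'=\lambda+16K,
\end{equation*}
and let $R(\lambda)=2g(\Gamma(\lambda))+\lambda$. Choose a smooth nondecreasing $H:\R\to\R$ such that, for $\lambda\ge1$,
\begin{equation} \label{eqn:H}
H(\lambda)\ge\lambda,\qquad 4e^{(1-H(\lambda))/2}\le\delta(R(\lambda)).
\end{equation}

Algorithm \ref{alg:supervisor} uses two operations, in which $\zeta$ is the prediction error of the block. To \emph{assign} $v$ to $z$ in window $j$ means
\begin{equation*}
z\gets z+\psi_j(t)S(|\zeta|)(v-z).
\end{equation*}
To \emph{round} $z$ in window $j$ means
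\begin{equation*}
z\gets z+\psi_j(t)(\rnd(z,\zeta)-z).
\end{equation*}
If $z$ is $e^\ell w_i$ or $e^\ell c$, rounding changes only $w_i$ or $c$. All right-hand sides are evaluated at the current state. The full update is a sum of smooth increments, so the supervisor is a smooth time-invariant law of order $m(q+5)+1$. It depends only on $m$, $q$, and $g$.

\begin{algorithm}[t]
\caption{One Step of One Block of the Supervisor}
\label{alg:supervisor}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(t,w,c,\ell,\sigma,\bar\sigma)$, $\Lambda$, regressor $\phi$
\STATE Let $(z_3,\dots,z_{q+5})=(\ell,\ \sigma,\ e^\ell w^\top,\ e^\ell c)$
\STATE \textbf{Predict}\\ $\widehat y=\psi_1(t)\vartheta(\sigma)^\top\phi-\Lambda g(\Lambda)\sum_{j=3}^{q+5}\psi_j(t)\sin(2\pi z_j)$
\STATE \textbf{Measure} $y$, and let $\zeta=\widehat y-y$, $\Delta=S(|\zeta|-1)/4$
\STATE Window $0$: assign $0$ to $(w,c)$
\STATE Window $1$: add $\psi_1(t)\Delta\tanh(\vartheta(\sigma)^\top\phi-y)\,(\phi,y)$ to $(w,c)$
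\STATE Window $2$: assign $H(\Lambda)$ to $\ell$
\STATE Window $j$, for $3\le j\le q+5$: round $z_j$
\STATE Window $q+6$: assign $\Next(\sigma,\ell,e^\ell w,e^\ell c)$ to $\bar\sigma$
\STATE Window $q+7$: assign $\bar\sigma$ to $\sigma$
\STATE Add $\Delta$ to $t$, and add $4\Delta\zeta^2$ to $\Lambda$
\end{algorithmic}
\end{algorithm}

In window $1$, a block predicts with $\vartheta(\sigma)$ and sums its errors into one true equation that $\vartheta(\sigma)$ violates. In the later windows it rounds that equation one entry at a time and files it in the label. The counter advances only when $|\zeta|>1$, which is when Lemma \ref{lem:round} applies.

\subsection{Stability of the Supervisor}

\begin{theorem} \label{thm:supervisor}
Let Assumptions \ref{asn:matching} and \ref{asn:growth} hold, and apply $u_k=\widehat y_k+r_k$ to \eqref{eqn:plant}, where $\widehat y_k$ collects the predictions of the $m$ blocks. For every $\Theta_*$ and all initial states of the plant and the supervisor, all signals are bounded and
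\begin{equation*}
\limsup_{k\to\infty}\|\widehat y_k-y_k\|_\infty\le1.
\end{equation*}
\end{theorem}
\begin{proof}
See Subsection \ref{app:supervisor} in the Appendix.
\end{proof}

With disturbances, no controller can allow arbitrary growth \cite{LiXie}. The same construction still allows some superlinear growth.

\begin{theorem} \label{thm:noise}
With $K$ as in \eqref{eqn:K}, let
\begin{equation*}
b_*=(1+1/q)^{1/(4K+2)}=1+\Theta\big(1/(mq^3)\big).
\end{equation*}
There is a smooth time-invariant law of order $m(q+5)+1$, depending only on $m$ and $q$, with the following property. Suppose that Assumption \ref{asn:matching} holds, that $\|\phi(x)\|\le C_0(1+\|x\|^b)$ for some $C_0$ and some $1\le b<b_*$, and that any bounded disturbance is added to the right-hand side of \eqref{eqn:plant}. Then all signals are bounded, for every $\Theta_*$ and all initial states.
\end{theorem}
\begin{proof}
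See Subsection \ref{app:noise} in the Appendix.
\end{proof}

\section{ADAPTIVE CONTROL WITH A SUPERVISED HIGH-ORDER TUNER} \label{sec:tuner}

Consider a tuner that produces estimates $\widehat\Theta_k$ from past data $(\phi_j,y_j)$ with $y_j=\Theta_*\phi_j$. Call it \emph{stable} if, for every bounded regressor sequence, its state is bounded and $\widehat\Theta_k\phi_k-y_k\to0$. The gradient law
\begin{equation} \label{eqn:gradient}
\widehat\Theta_{k+1}=\widehat\Theta_k-\frac{(\widehat\Theta_k\phi_k-y_k)\phi_k^\top}{1+\|\phi_k\|^2}
\end{equation}
is stable \cite{Goodwin}. So is the high-order tuner under the gain conditions of \cite[Proposition 3]{Fisher}. Its Lyapunov function decreases at each step by at least a constant times $\|\widehat\Theta_k\phi_k-y_k\|^2/\max\{\mu,\|\phi_k\|^2\}$, where $\mu>0$ is fixed, and this does not use the Lipschitz condition.

Let $\sat:\R\to[-3,3]$ be smooth, odd, and nondecreasing, with $\sat(z)=z$ for $|z|\le2$ and $|\sat(z)|\le|z|$ everywhere. Applying it entrywise, we let the tuner act within a fixed band around the supervisor's prediction:
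\begin{equation} \label{eqn:combined}
u_k=\widehat y_k+\sat(\widehat\Theta_k\phi_k-\widehat y_k)+r_k.
\end{equation}
The supervisor is driven by its own error $\widehat y_k-y_k$, and the tuner by $\widehat\Theta_k\phi_k-y_k$. The following is our main result.

\begin{theorem} \label{thm:main}
Let Assumptions \ref{asn:matching} and \ref{asn:growth} hold, and apply \eqref{eqn:combined} with any stable tuner to the disturbance-free plant \eqref{eqn:plant}. Then, for every $\Theta_*$ and all initial states,
\begin{enumerate}
\item all signals are bounded,
\item $u_k=\widehat\Theta_k\phi_k+r_k$ for all but finitely many $k$, and
\item $\lim_{k\to\infty}\|e_k\|=0$.
\end{enumerate}
With \eqref{eqn:gradient} as the tuner, the controller is smooth and time-invariant and has order $2mq+5m+1$. With the high-order tuner, it has order $3mq+5m+1$.
\end{theorem}
\begin{proof}
See Subsection \ref{app:main} in the Appendix.
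\end{proof}

An elementary dimension count shows that the first of these orders is within a factor $2+O(1/q)$ of the best possible for such guarantees.

\begin{proposition} \label{pro:count}
Suppose that $f$ is continuous and that, for some periodic $r_k$, the values of $\phi$ on the periodic orbit of the reference model span $\R^q$. If a locally Lipschitz time-invariant law \eqref{eqn:law} gives bounded $s_k$ and $e_k\to0$ for this input and every $\Theta_*$, then $N\ge mq$.
\end{proposition}
\begin{proof}
See Subsection \ref{app:main} in the Appendix.
\end{proof}

\section{THE MINIMAL ORDER FOR SCALAR PLANTS} \label{sec:scalar}

Proposition \ref{pro:count} measures the cost of exact tracking. To isolate the cost of superlinear growth, we now ask only for boundedness. Take $n=m=1$, $B=1$, $A_m=0$, and $r_k=0$, so that
\begin{equation} \label{eqn:scalar}
x_{k+1}=A_px_k+a^\top f(x_k)+u_k=u_k-y_k,
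\end{equation}
with $a\in\R^p$. A law, with a given initial state, \emph{stabilizes the class $g$} if $x_k$ is bounded for every $A_p$, $a$, and $x_0$, and for every $f$ that satisfies Assumption \ref{asn:growth}.

\begin{theorem} \label{thm:scalar}
For the disturbance-free plants \eqref{eqn:scalar}, the following hold.
\begin{enumerate}
\item For every $g$, there is a smooth, periodically time-varying law of order $\lceil p/2\rceil+3$ that stabilizes the class $g$ and keeps its own state bounded.
\item Let $b>1$. For every continuous, possibly time-varying, law of order $N<p/2-2$, there are $x_0$, a vector $a$ with $\|a\|\le1$, and a smooth $f$ with $\|f(x)\|\le|x|^b$, such that $|x_k|\to\infty$ when $A_p=0$.
\end{enumerate}
Hence, if $g(z)\ge z+z^b$ for all $z\ge0$ and some $b>1$, the least order of a continuous, possibly time-varying, law that stabilizes the class $g$ lies between $\lceil p/2\rceil-2$ and $\lceil p/2\rceil+3$.
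\end{theorem}
\begin{proof}
See Subsections \ref{app:upper} and \ref{app:lower} in the Appendix.
\end{proof}

\begin{remark}
The factor $1/2$ comes from the two signs of the error. The law can split the regressors into two sets, each of which can be described approximately with about $p/2$ continuous coordinates, and let the sign tell it which description is safe. Lebesgue's covering theorem shows that no split does better.
\end{remark}

\begin{remark}
In the second part, $f$ is chosen after the law. The bound concerns laws that, like the gradient law and the high-order tuner, see $f$ only through its measured values. It does not apply to a law designed for one particular $f$.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORKS} \label{sec:conclusion}

For the disturbance-free plants of \cite{Fisher}, the Lipschitz condition can be replaced by any known growth bound, at a cost in order that is linear in the number of parameters and with a smooth, time-invariant controller. For boundedness of scalar plants, the least order of a continuous law is $p/2+O(1)$ for every growth bound from $|x|^b$, $b>1$, upward.

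Our laws are not proposed for implementation. Their labels can be enormous, and their dither creates large errors on purpose. It would be useful to know the tradeoff between the order and the size of the transient. Two other questions remain open. For boundedness of single-input plants with $n>1$, we do not know whether the order $q+6$ of Theorem \ref{thm:supervisor} can be halved. We also do not know the largest growth exponent that smooth laws of linear order can handle under disturbances.

\appendix

\subsection{Proofs of Lemmas \ref{lem:round} and \ref{lem:chain}} \label{app:lemmas}

The number $\rnd(z,\zeta)$ is a convex combination of $z$ and one of $\rho_\pm(z)$, all of which lie in $[\lfloor z\rfloor,\lceil z\rceil]$. If $\zeta\ge1$, it equals $\rho_+(z)$, which is an integer unless $\{z\}\in(1/8,3/8)$. In that range $\sin(2\pi z)>1/\sqrt2$, so $\zeta\le-D/\sqrt2+|y|\le0$, which is impossible. If $\zeta\le-1$, the same argument applies to $\rho_-$ and the range $(5/8,7/8)$. This proves Lemma \ref{lem:round}.

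For Lemma \ref{lem:chain}, the matrix $[w_i^\top\xi_j]$ has size $q+1$ and rank at most $q$, so its determinant is zero. In the expansion of the determinant, the diagonal term has modulus at least $6^{-(q+1)}$. Each of the other $(q+1)!-1$ terms contains an entry with $i<j$, and so has modulus at most $\delta(R)R^{2q}$. By \eqref{eqn:delta}, they cannot cancel the diagonal term.

\subsection{Proof of Theorem \ref{thm:supervisor}} \label{app:supervisor}

The counters and $\Lambda$ are nondecreasing. Call a step \emph{large} if $|\zeta|\ge2$ in some block. That block advances its counter by $1/4$ and adds $\zeta^2$ to $\Lambda$. On any other step,
\begin{equation} \label{eqn:small}
\Lambda_{k+1}-\Lambda_k\le16\textstyle\sum_{\text{blocks}}\Delta.
\end{equation}
Every error before time $k$ is thus at most $\max\{2,\sqrt{\Lambda_k-\Lambda_0}\}$ in modulus. By \eqref{eqn:closed} and the stability of $A_m$, there is a constant $C$ with
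\begin{equation} \label{eqn:xbound}
\|x_k\|\le C\big(1+\sqrt{\Lambda_k-\Lambda_0}\big)\quad\text{for all }k.
\end{equation}

\emph{Step 1: it suffices to bound $\Lambda$.}
Suppose that $\Lambda$ is bounded. Then $x$, $\phi$, $y$, $\zeta$, and $\widehat y$ are bounded. Since $\Delta>0$ only when $|\zeta|>1$, each block has $\sum_k\Delta<\infty$. Hence $\Delta\to0$, which gives $\limsup|\zeta|\le1$.

Each counter converges, so from some time on only one window acts in each block. If that window assigns, its register is repeatedly averaged with a bounded target. If it rounds, the rounded quantity stays between two fixed integers. If it is window $1$, the increments of $(w,c)$ are summable. Thus all states are bounded.

From now on we suppose that $\Lambda_k\to\infty$, and we derive a contradiction. By \eqref{eqn:xbound}, there is a time $k_0$ after which, for every row $\theta^\top$,
\begin{equation} \label{eqn:late}
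\begin{gathered}
\|\phi_k\|\le g(\Lambda_k),\qquad \Lambda_k\ge\max\{1,2\|\theta\|\},\\
e^{(\Lambda_k-1)/2}\ge1+\sqrt q\,\|\theta\|.
\end{gathered}
\end{equation}

\emph{Step 2: the effect of one cycle.}
A \emph{cycle} of a block is the passage of its counter across an interval $[\nu P-1/2,(\nu+1)P-1/2]$ with $\nu\in\Z$. Consider a cycle that starts after $k_0$.

The counter advances by at most $1/4$ per step. So, in each window $j$, the steps with $\psi_j(t)>0$ advance it by at most $5/4$ in total, and those with $\psi_j(t)=1$ advance it by at least $1/4$. In particular, each window contains a step with $\psi_j(t)=1$ and $|\zeta|>1$. On that step an assignment is carried out in full. A rounding produces an integer, by Lemma \ref{lem:round} with $D=\Lambda g(\Lambda)\ge2|y|$. By the same lemma, later steps of the window leave this integer unchanged, and the whole window moves the rounded quantity by at most $1$.

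It follows that $(w,c)=0$ after window $0$. During window $1$, the vector $\vartheta=\vartheta(\sigma)$ is constant. Write $d=(\vartheta-\theta)^\top\phi$, which equals $\zeta$ when $\psi_1(t)=1$. At the end of window $1$, we have $c=w^\top\theta$ and
\begin{equation} \label{eqn:violate}
\begin{gathered}
w^\top(\vartheta-\theta)=\sum\psi_1(t)\Delta\,d\tanh d\ge\frac{\tanh1}{4}>\frac16,\\
\|w\|\le\tfrac54\max\|\phi\|,
\end{gathered}
\end{equation}
where the sum and the maximum are over the window. Below, $(w,c)$ denotes this value.

After window $2$, $\ell$ is a convex combination of values taken by $H(\Lambda)$ during the cycle. After window $3$, it is an integer with $\ell\ge H(\Lambda')-1$, where $\Lambda'$ is the value of $\Lambda$ at the start of the cycle. After window $4$, $\sigma$ is an integer, and it has not changed if it was one already. Windows $5$ to $q+5$ replace $e^\ell(w,c)$ by an integer vector $(\alpha,\alpha_0)$ that differs from it by at most $1$ in each entry. The targets in the last two windows are constant during those windows, so together they append the record $(\ell,\alpha,\alpha_0)$ to the list.

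By \eqref{eqn:late} and $H(\Lambda')\ge\Lambda'$,
\begin{equation*}
|\alpha^\top\theta-\alpha_0|\le\sqrt q\,\|\theta\|+1\le e^{\ell/2}.
\end{equation*}
So the new slab contains $\theta$. If $\theta'$ is any point of this slab with $\|\theta'\|\le\|\theta\|$, then
\begin{equation} \label{eqn:agree}
|w^\top(\theta'-\theta)|\le e^{-\ell}\big(2e^{\ell/2}+2\sqrt q\,\|\theta\|\big)\le4e^{-\ell/2}.
\end{equation}
Once a block has completed $q$ cycles that start after $k_0$, all slabs in its list contain $\theta$. In each later window $1$, the point $\vartheta$ therefore lies in all of them and satisfies $\|\vartheta\|\le\|\theta\|$.

\emph{Step 3: the contradiction.}
Call a block \emph{active} if its counter tends to infinity. Some block is active, since otherwise there would be finitely many large steps and \eqref{eqn:small} would bound $\Lambda$. Choose $k_1>k_0$ so late that each active block has completed $q$ cycles that start after $k_0$, and each other block has $|\zeta|<2$ and advances by less than $T$ from then on. For $k\ge k_1$, every block has $|\zeta|\le2\Lambda g(\Lambda)$ by \eqref{eqn:late}, so
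\begin{equation} \label{eqn:onestep}
\Lambda_{k+1}\le\Lambda_k+4m\Lambda_k^2g(\Lambda_k)^2.
\end{equation}

Let $\lambda=\Lambda_{k_1}$, and let $k_2$ be the first time at which some counter has advanced by at least $T$ since $k_1$. That block is active. Between $k_1$ and $k_2$, all counters together advance by at most $K$. There are at most $4K$ large steps, and by \eqref{eqn:small} the other steps add at most $16K$ to $\Lambda$. With \eqref{eqn:onestep}, this gives $\Lambda_{k_2}\le\Gamma(\lambda)$.

Since $T=(q+2)P$, the block in question completes $q+1$ consecutive cycles in this interval. Let $w_j$ and $\vartheta_j$ belong to the $j$th of them, and put $\xi_j=\vartheta_j-\theta$. By \eqref{eqn:late} and \eqref{eqn:violate},
\begin{equation*}
\|w_j\|,\ \|\xi_j\|\le R(\lambda),\qquad w_j^\top\xi_j\ge1/6.
\end{equation*}
For $i<j$, the record of cycle $i$ is still in the list during window $1$ of cycle $j$. By \eqref{eqn:agree} and \eqref{eqn:H},
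\begin{equation*}
|w_i^\top\xi_j|\le4e^{(1-H(\lambda))/2}\le\delta(R(\lambda)).
\end{equation*}
This contradicts Lemma \ref{lem:chain}.

\subsection{Proof of Theorem \ref{thm:noise}} \label{app:noise}

We still define $y_k$ by \eqref{eqn:y}. Then $y_k-\Theta_*\phi_k$ is bounded, and \eqref{eqn:closed} holds up to a bounded term. Let $\omega=(1+\Lambda^2)^{1/4}\ge1$, and change the supervisor as follows.
\begin{itemize}
\item Replace $\zeta$ by $\zeta/\omega$ inside $S$ and $\rnd$, and divide the argument of $\tanh$ by $\omega$. The increment of $\Lambda$ is still $4\Delta\zeta^2$.
\item Replace $\Lambda g(\Lambda)$ by $\omega^{b_*}$, and $H(\Lambda)$ by $\log\omega$.
\item Replace the factor $e^\ell$ by $1$, and the bound $e^{\ell/2}$ in \eqref{eqn:slab} by $\ell$.
\end{itemize}
A step is now large if $|\zeta|\ge2\omega$ in some block. Since $\omega^2\le1+|\Lambda|$, any other step multiplies $1+|\Lambda|$ by at most $\exp(16\sum\Delta)$. Step 1 of the previous proof again shows that all signals are bounded if $\Lambda$ is.

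Suppose that $\Lambda\to\infty$. As before, some block is active. Every error before time $k$ is $O(\omega_k)$, so $\|x_k\|=O(\omega_k)$ and $\|\phi_k\|+\|y_k\|=o(\omega_k^{b_*})$. Hence Lemma \ref{lem:round}, applied to $\zeta/\omega$ and $y/\omega$, makes all sufficiently late cycles run as in Step 2.

At the end of window $1$, $c-w^\top\theta$ is bounded uniformly over these cycles, and hence so is $\alpha_0-\alpha^\top\theta$. The recorded levels $\ell$ tend to infinity. All sufficiently late slabs therefore contain $\theta$, and eventually $\|\vartheta\|\le\|\theta\|$ in window $1$ of every active block. From then on $|\zeta|\le2\omega^{b_*}$ in those blocks, and the same bound eventually holds in the others. Thus $\omega_{k+1}=O(\omega_k^{b_*})$.

Take $k_1$ large, put $\lambda=\omega_{k_1}$, and define $k_2$, $w_j$, and $\xi_j$ as in Step 3. The constants below do not depend on $k_1$. There are at most $4K$ large steps, and the total advance is at most $K$. So $\omega=O(\lambda^{b_*^{4K}})$ up to time $k_2$. With $\beta=b_*^{4K+1}<1+1/q$, we obtain
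\begin{equation*}
\|w_j\|=O(\lambda^\beta),\qquad\|\xi_j\|=O(1),
\end{equation*}
and the recorded levels are $O(\log\lambda)$. The calculations in \eqref{eqn:violate} and \eqref{eqn:agree} now give
\begin{equation*}
w_j^\top\xi_j\ge\frac{\lambda\tanh1}{4}-O(1),\qquad |w_i^\top\xi_j|=O(\log\lambda)\ \ (i<j).
\end{equation*}
In $\det[w_i^\top\xi_j]$, the diagonal term is at least $(\lambda/6)^{q+1}$ for large $\lambda$. Every other term is $O(\lambda^{q\beta}\log\lambda)=o(\lambda^{q+1})$. For large $k_1$, this contradicts the fact that the determinant is zero.

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{pro:count}} \label{app:main}

Along any trajectory, $r_k+\sat(\widehat\Theta_k\phi_k-\widehat y_k)$ is a bounded sequence. Apply Theorem \ref{thm:supervisor} with this sequence as the reference input. It shows that $x_k$, $\phi_k$, and the state of the supervisor are bounded, and that $\limsup\|\widehat y_k-y_k\|_\infty\le1$. The tuner is stable, so its state is bounded and $\widehat\Theta_k\phi_k-y_k\to0$. Hence $\|\widehat\Theta_k\phi_k-\widehat y_k\|_\infty\le2$ for large $k$, and then $u_k=\widehat\Theta_k\phi_k+r_k$. Therefore $\varepsilon_k\to0$, and $e_k\to0$ by \eqref{eqn:closed}. This proves Theorem \ref{thm:main}.

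For Proposition \ref{pro:count}, let $L$ be the period, and let $\bar\phi_0,\dots,\bar\phi_{L-1}$ be the regressors on the periodic orbit. They do not depend on $\Theta_*$. Since $e_k\to0$, we have $\varepsilon_k\to0$ and $\phi_{\nu L+j}\to\bar\phi_j$ as $\nu\to\infty$. Let $\bar s_0$ be a limit point of $s_{\nu L}$, and set
\begin{equation*}
\bar s_{j+1}=F(\bar s_j,\bar\phi_j,G(\bar s_j,\bar\phi_j)).
\end{equation*}
By continuity, $G(\bar s_j,\bar\phi_j)=\Theta_*\bar\phi_j$ for $0\le j<L$. The $\bar\phi_j$ span $\R^q$, so $\Theta_*$ is the value at $\bar s_0$ of a locally Lipschitz map $\R^N\to\R^{m\times q}$ that does not depend on $\Theta_*$. This map is onto, which forces $N\ge mq$.

\subsection{Proof of Theorem \ref{thm:scalar}, Part 1} \label{app:upper}

Here $q=p+1$, $y=\theta^\top\phi$, and the error $\zeta=u_k-y_k$ equals $x_{k+1}$. The law can read $x_k$, which is the first entry of $\phi_k$. Put
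\begin{equation*}
h=\Big\lceil\frac{q+1}{2}\Big\rceil,\quad K_1=\sum_{j=0}^qh^j,\quad P_1=3+K_1(h+3).
\end{equation*}
The law has period $P_1$ and state $(z_1,\dots,z_h,c,\sigma)$. Its order is $h+2=\lceil p/2\rceil+3$.

\emph{Grids.}
For $i=0,\dots,q$, let $d_i(v)$ be the distance from $v\in\R^q$ to the hyperplanes on which some coordinate equals $i/(q+1)$ modulo $1$. Let $\eta=1/(2q+2)$. Each coordinate of $v$ can force $d_i(v)<\eta$ for at most one $i$, so $d_i(v)\ge\eta$ for some $i$. Choose smooth functions $\chi_i\ge0$ that are positive where $d_i\ge\eta$ and zero where $d_i\le\eta/2$.

Fix a bijective coding of $\Z^q$ by $\Z$. The set $\{d_i\ge\eta/2\}$ is a locally finite union of disjoint closed cubes of side less than $1$. So there is a smooth $L_i:\R^q\to\R$ that is constant on each cube and there equals the code of some $\alpha\in\Z^q$ with $\|v-\alpha\|_\infty\le2$. Split the indices into sets $I_+$ and $I_-$ of size at most $h$. Let $L_\pm=(L_i)_{i\in I_\pm}$, padded with zeros to length $h$, and define the smooth function
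\begin{equation*}
\tau=\textstyle\sum_{i\in I_+}\chi_i\big/\sum_{i=0}^q\chi_i .
\end{equation*}
If $\tau(v)>0$, some entry of $L_+(v)$ is the code of an $\alpha$ with $\|v-\alpha\|_\infty\le2$. If $\tau(v)<1$, the same is true of $L_-(v)$.

\emph{Configurations.}
Let $D(x)=(1+x^2)g(1+x^2)$. For an integer $\ell\ge1$, let $X_\ell$ be the $P_1$-fold iterate of $4D$ at $\ell$, and set
\begin{equation*}
R=g(X_\ell)+2\ell,\qquad\delta=\delta(R),\qquad\mu=\delta/(16\sqrt q\,\ell).
\end{equation*}
A \emph{node} is a nonempty intersection of the ball $\|\theta'\|\le\ell$ with finitely many slabs $\mu|\alpha^\top\theta'-\alpha_0|\le\delta/2$, where $(\alpha,\alpha_0)\in\Z^{q+1}$. A \emph{configuration} is a level $\ell$ together with a finite stack of nodes. Label the configurations bijectively by $\Z$.

For a node $V$, choose smooth functions $m_\pm$ on $\R^q$ with
\begin{equation*}
0\le m_+(\phi)-\max_{\theta'\in V}\phi^\top\theta'\le\tfrac14,\quad
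0\le\min_{\theta'\in V}\phi^\top\theta'-m_-(\phi)\le\tfrac14.
\end{equation*}
The \emph{width} of $V$ along $w$ is $\max_{\theta',\theta''\in V}w^\top(\theta'-\theta'')$.

\emph{The law.}
Each step has a nominal input $u^\circ$, which is zero unless specified. The applied input is $u=D(x)\,\sat(u^\circ/D(x))$. In this proof, a step that \emph{rounds} a register $z$ uses $u^\circ=-D(x)\sin(2\pi z)$ and sets $z\gets\rnd(z,\zeta)$.

The first step of a period sets $\sigma\gets1+x^2$. The second rounds $\sigma$. The third replaces an integer $\sigma=\ell\ge1$ by the label of the configuration of level $\ell$ whose only node is the ball. Then come $K_1$ rounds of $h+3$ steps each. In a round, let $V$ be the top node of the configuration $\sigma$.
\begin{enumerate}
\item With $v=\phi/\mu$, use $u^\circ=\tau(v)m_+(\phi)+(1-\tau(v))m_-(\phi)$. Set $c\gets y/\mu$ and
\begin{equation*}
(z_1,\dots,z_h)\gets S(\zeta)L_+(v)+S(-\zeta)L_-(v).
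\end{equation*}
\item Round $z_1,\dots,z_h,c$, in $h+1$ steps.
\item Remove $V$ from the stack. For each $\alpha$ coded by one of the $z_i$, push the set
\begin{equation*}
V\cap\{\theta':\ \mu|\alpha^\top\theta'-c|\le\delta/2\},
\end{equation*}
provided that it is nonempty, that $\|\mu\alpha\|\le R$, and that the width of $V$ along $\mu\alpha$ is at least $1/6$. Store the new label in $\sigma$.
\end{enumerate}
Where a rule is stated only for integer register values, define it to be zero at the integers that it does not cover, and extend it with the bumps $\psi$. The resulting law is smooth.

\emph{Boundedness.}
Call $x$ \emph{large} if $x^2\ge\max\{1,2\|\theta\|\}$. We claim that $x$ cannot be large at all $P_1+1$ instants from the start to the end of a period. Suppose that it is. On each step of the period,
\begin{equation*}
|y|\le D(x)/2,\qquad 1\le|\zeta|\le4D(x).
\end{equation*}
All roundings then succeed, by Lemma \ref{lem:round}. The level satisfies $\ell\ge x^2$ for the initial $x$ of the period. So $\theta$ lies in the initial ball, and $\|\phi\|\le g(X_\ell)$ throughout. Also, $u$ lies between $y$ and $u^\circ$. Hence $u^\circ-y$ has the sign of $\zeta$ and modulus at least $1$.

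We show that some node on the stack always contains $\theta$. This needs checking only in a round with $\theta\in V$. In that case $m_-\le y\le m_+$. So $\zeta\ge1$ implies $\tau(v)>0$, and $\zeta\le-1$ implies $\tau(v)<1$. In both cases some $z_i$ is the code of an $\alpha$ with $\|\mu\alpha-\phi\|\le2\sqrt q\mu$, and rounding does not change this integer. We have $\|\mu\alpha\|\le R$ and, once $c$ is rounded,
\begin{equation*}
\mu|\alpha^\top\theta-c|\le2\sqrt q\mu\ell+\mu\le\delta/2.
\end{equation*}
Further, $m_+-m_-\ge|u^\circ-y|\ge1$, so the width of $V$ along $\phi$ is at least $1/2$. Its width along $\mu\alpha$ is then at least $1/2-4\sqrt q\mu\ell\ge1/4$. Thus a node containing $\theta$ is pushed.

The nodes that appear in the period form a tree, in which each node has at most $h$ children. No branch has $q+1$ edges. Otherwise, let $w_j$ be the vector $\mu\alpha$ on the $j$th edge, and let $\xi_j$ be a difference of two points of its parent node that attains the width along $w_j$. These vectors have norm at most $R$, and they satisfy $w_j^\top\xi_j\ge1/6$ and $|w_i^\top\xi_j|\le\delta$ for $i<j$, contrary to Lemma \ref{lem:chain}. The tree therefore has at most $K_1$ nodes. Each round removes one, so the stack ends up empty. This contradiction proves the claim.

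On every step, large or not, $|x_{k+1}|\le(3+\|\theta\|)D(x_k)$. With the claim, this shows that $x_k$ is bounded. Each register is overwritten before it is read in each period. So for $k\ge P_1$, the state of the law is one of finitely many continuous functions of at most $2P_1$ recent pairs $(\phi,y)$. It is therefore bounded.

\subsection{Proof of Theorem \ref{thm:scalar}, Part 2} \label{app:lower}

We use Lebesgue's covering theorem \cite{Hurewicz}: if finitely many closed sets cover a cube of dimension $d$, and none meets two opposite faces, then some point lies in at least $d+1$ of them.

\begin{lemma} \label{lem:cover}
Let a cube of dimension $d$ be the union of closed sets $Q_+$ and $Q_-$, and let $\Phi_\pm:Q_\pm\to\R^J$ be continuous. If $2J+2\le d$, then some fiber of $\Phi_+$ or $\Phi_-$ contains a connected set that meets two opposite faces.
\end{lemma}
\begin{proof}
Suppose not, and fix a sign. Each fiber is compact, and none of its components joins opposite faces. For each pair of opposite faces, the fiber therefore splits into two disjoint compact sets, each of which misses one of the two faces. Intersecting these splittings divides the fiber into finitely many disjoint compact pieces, none of which meets two opposite faces. Enlarge the pieces to disjoint closed neighborhoods with the same property. By compactness, these contain the preimage of a small open ball around the value of the fiber.

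Such balls cover the compact image, which has covering dimension at most $J$. Refine them to a finite closed cover of the image with multiplicity at most $J+1$. Intersect the preimage of each member with the neighborhoods that belong to one ball containing it. This gives a finite closed cover of $Q_\pm$ with multiplicity at most $J+1$, in which no set meets two opposite faces. The two covers together have multiplicity at most $2J+2\le d$, contrary to Lebesgue's theorem.
\end{proof}

Let $Q=\{1\}\times[-1,1]^{p-1}$ and $\kappa=4\sqrt p$, and choose $L\ge2$ with $L^{b-1}\ge\kappa$. Put $M(x)=(|x|/2)^b/\sqrt p$, and choose $x_0\ge4$ with $M(x_0)\ge4Lx_0$. We construct states $(s_k,x_k)$, sets $C_k\subset Q$, and nested closed balls $\mathcal B_k\subset\R^p$ of radius $\kappa^{-k}$, starting from the unit ball, with two properties.
\begin{itemize}
\item $|x_{k+1}|\ge L|x_k|$.
\item For each $a\in\mathcal B_{k+1}$, there is a $v\in C_k$ such that, if $f(x_k)=-M(x_k)v$, the closed loop with parameter $a$ moves from $(s_k,x_k)$ to $(s_{k+1},x_{k+1})$.
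\end{itemize}

Suppose that $(s_k,x_k)$ and $\mathcal B_k$ have been constructed. Let $a^\circ$ and $\rho$ be the center and the radius of $\mathcal B_k$, and let $M=M(x_k)$. The ratio $M(x_j)/|x_j|$ has grown by a factor of at least $\kappa$ at each earlier step, so $M\rho/4\ge L|x_k|$. For $v\in Q$, let $\phi_v=[x_k,Mv^\top]^\top$ and define
\begin{align*}
y_\pm(v)&=M(v^\top a^\circ\mp\rho/4),\\
Q_\pm&=\{v\in Q:\ \pm(G_k(s_k,\phi_v)-Mv^\top a^\circ)\ge0\},\\
\Phi_\pm(v)&=\big(F_k(s_k,\phi_v,y_\pm(v)),\ G_k(s_k,\phi_v)-y_\pm(v)\big).
\end{align*}
The condition $N<p/2-2$ gives $2(N+1)+2\le p-1$. By Lemma \ref{lem:cover}, for one of the signs there is a connected set $C_k\subset Q_\pm$ on which $\Phi_\pm$ is constant and which meets both faces $v_i=1$ and $v_i=-1$ for some $i\ge2$. Define $(s_{k+1},x_{k+1})$ to be this constant. By the definition of $Q_\pm$, we have $|x_{k+1}|\ge M\rho/4\ge L|x_k|$.

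Let $\mathcal B_{k+1}\subset\mathcal B_k$ be the ball of radius $\rho/\kappa$ whose center is $a^\circ$ with its $i$th entry increased by $\rho/2$. Take $a\in\mathcal B_{k+1}$. Since $\|v\|\le\sqrt p$, the function $v^\top(a-a^\circ)$ is at least $\rho/4$ on the face $v_i=1$ and at most $-\rho/4$ on the opposite face. It takes every value in between on the connected set $C_k$. In particular, $Mv^\top a=y_\pm(v)$ for some $v\in C_k$, with the sign chosen above. This is the second property.

Finally, let $a$ be the common point of the balls, and for each $k$ pick a corresponding $v^{(k)}\in C_k$. Define
\begin{equation*}
f(x)=-\sum_{k\ge0}\psi(x-x_k)M(x_k)v^{(k)}.
\end{equation*}
The supports of the terms are disjoint and locally finite, so $f$ is smooth. On the $k$th support, $\|f(x)\|\le(|x_k|/2)^b\le|x|^b$. With this $f$, this $a$, and $A_p=0$, the closed loop follows the sequence $(s_k,x_k)$, and $|x_k|\ge L^kx_0\to\infty$.

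\end{document}
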